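# Beyond Path-Length: The Exact Limit of Tracking with One Gradient per Slot in Constrained Online Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained online convex optimization is considered, with smooth and strongly convex losses and constraints, and one gradient per slot. Known bounds on dynamic regret and constraint violation are proportional to the path-length of the optimizers, which grows linearly even for a periodic motion. We determine what is achievable as a function of the entire power spectrum of the optimizers. The answer is an explicit formula that extends the Szegő–Kolmogorov prediction formula. A single efficient algorithm, which does not know the spectrum, has mean-square tracking error asymptotically at most this value. If the feasible set is revealed after each action, the value is exactly optimal among all algorithms, whenever it is at most half the error of standing still. If only the value and gradient of the constraint are revealed, at most a factor of four is lost in the condition number. We also prove finite-time bounds on regret and violation in which the path-length is replaced by the error of the best linear recurrence for the optimizers, chosen in hindsight.

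## I. Introduction

In online convex optimization (OCO), an algorithm picks an action $a_t$ in each slot and then learns about a convex loss $f_t$ [2]. In the constrained version there is also a constraint $g_t(x)\le0$, which is unknown when $a_t$ is picked. Performance against a fixed feasible action has been studied extensively; see [3]–[5] for recent results. The dynamic benchmark is instead the sequence of constrained optimizers $x_t^\star$.

For smooth and strongly convex losses, projected gradient descent has dynamic regret $O(1+V)$, where $V=\sum_{t\ge2}\|x_t^\star-x_{t-1}^\star\|$ is the path-length [6]. Bounds in terms of the squared path-length and the function variation appear in [7], [8]. Vaze [1] obtained $O(1+V)$ for both regret and constraint violation, assuming that the feasible set is revealed within a radius $\mathsf{dist}$ of the action. That paper argues that this is the best possible, and leaves open the right dependence on $\mathsf{dist}$. The right coefficient of $V$ is also of interest. With condition number $\kappa$, the tracking error of gradient descent is of order $\kappa$ per unit of motion, while the lower bound of [9] is of order $\sqrt\kappa$.

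The path-length does not distinguish predictable from unpredictable motion, and several approaches try to exploit predictability. Dynamical models give regret bounds that carry a factor $\sqrt T$ [10]. Prediction–correction methods use second derivatives or several gradient steps per slot [11], [12]. Internal-model methods take a model of the motion as given, and are analyzed for nearly quadratic losses or locally [13], [14]. The common difficulty is that the past optimizers are never observed. One gradient shrinks the error only by a factor $1-\Theta(1/\kappa)$, and ordinary extrapolation amplifies it by more than that.

In this paper, we ask how well a general motion can be tracked with one gradient per slot. For a continuous function $\beta$ from the circle $\mathbb R/2\pi\mathbb Z$ to $(0,1)$, let $u=\exp\int\log\beta$ be its geometric mean. For a finite measure $\mu$ on the circle and $0<\rho<1$, define

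$$
\Gamma_\rho(\mu)=\inf_{\beta:\ u>\rho^2}J(\beta,\mu),\qquad
J(\beta,\mu)=\frac{1-u}{u-\rho^2}\int\frac{\beta}{1-\beta}\,d\mu. \tag{1}
$$

**Our contributions.**

- If the optimizers have power spectrum $\mu$, one algorithm attains mean-square tracking error $\Gamma_\rho(\mu)$ without knowing $\mu$ (Theorem 1). Here $\rho=\frac{\kappa-1}{\kappa+1}$ if the feasible set is revealed after acting, and $\rho=\sqrt{1-1/\kappa}$ with first-order feedback alone.
- For $\rho=\frac{\kappa-1}{\kappa+1}$ this is exactly optimal, provided $\Gamma_\rho(\mu)$ is at most half the mass of $\mu$ (Theorem 3). The lower bound covers randomized algorithms that know $\mu$, and needs only dimension $O(\log T)$.
- Regret and violation are both $O(V_k+\log T)$, where $V_k\le V$ is the total error of the best linear recurrence of order $k$ (Theorem 2). For a finite sum of sinusoids with unknown frequencies this is $O(\log T)$, although $V=\Theta(T)$.
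- The optimal coefficient of $V$ in the tracking error is exactly $(\kappa+1)/2$. If the spectrum occupies a small fraction $\alpha$ of the circle, the optimal error is $\rho^{(1+o(1))/\alpha}$, as if $1/\alpha$ gradient steps were available in each slot (Corollary 4).
- Neither the local feasibility information of [1] nor Slater's condition is needed. In particular, no dependence on $\mathsf{dist}$ is necessary.

*Notation.* $\mathrm{Proj}(x,S)$ is the Euclidean projection. An integral with no measure indicated is taken against $d\omega/2\pi$, and $\|\mu\|$ is the mass of $\mu$. Sequences indexed by $1,\dots,T$ are extended by zero. For $Q(\zeta)=\sum_jQ_j\zeta^j$, we write $(Qx)_t=\sum_jQ_jx_{t-j}$ and $\|Q\|_\infty=\max_{|\zeta|=1}|Q(\zeta)|$. Also, $\|x\|_1=\sum_{t\in\mathbb Z}\|x_t\|$.

## II. System Model

There are $T\ge2$ slots. Actions lie in a compact convex set $\chi\subset\mathbb R^d$ that contains the origin and has diameter at most $D$. Each $f_t:\mathbb R^d\to\mathbb R$ is $\nu_f$-strongly convex, has an $L_f$-Lipschitz gradient, and is $G_f$-Lipschitz on $\chi$. The same holds for $g_t$ with constants $\nu_g,L_g,G_g$. Let $\kappa>1$ bound both $L_f/\nu_f$ and $L_g/\nu_g$. The algorithm knows $T$, $D$ and the curvature constants.

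The feasible set $\chi_t=\{x\in\chi:g_t(x)\le0\}$ is nonempty, and $x_t^\star$ minimizes $f_t$ over it. No relation between the functions of different slots is assumed. Our upper bounds hold for every realized sequence, so the adversary may be adaptive.

*Information structure.* After $a_t$ is chosen, one of the following is revealed.

- *Gradient feedback:* $\nabla f_t(a_t)$, $g_t(a_t)$ and $\nabla g_t(a_t)$. This is less than is assumed in [1].
- *Set feedback:* $\nabla f_t(a_t)$ and the set $\chi_t$. This includes ordinary OCO, where $\chi_t=\chi$.

*Performance metrics.* Let $e_t=x_t^\star-a_t$. We use the two-sided regret and penalty of [1], together with the tracking error:

$$
R_d=\sum_{t}|f_t(a_t)-f_t(x_t^\star)|,\qquad
P_g=\sum_{t}|g_t(a_t)-g_t(x_t^\star)|,\qquad
E=\sum_{t}\|e_t\|.
$$

Clearly $R_d\le G_fE$ and $\sum_t\max\{g_t(a_t),0\}\le P_g\le G_gE$.

We describe the motion of the optimizers by

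$$
d\mu_T(\omega)=\frac1T\Big\|\sum_{t=1}^Tx_t^\star e^{it\omega}\Big\|^2\frac{d\omega}{2\pi},
\qquad
V_k=\inf_{c\in\mathbb R^k}\sum_{t=k+1}^T\Big\|x_t^\star-\sum_{j=1}^kc_jx_{t-j}^\star\Big\|.
$$

The power spectrum $\mu_T$ is symmetric under $\omega\mapsto-\omega$. Its Fourier coefficients are the autocorrelations $\frac1T\sum_t\langle x_t^\star,x_{t+j}^\star\rangle$. Thus weak convergence of $\mu_T$ just means that each autocorrelation converges, and no stochastic model is involved.

## III. Algorithm

The algorithm first converts the feedback into a point $b_t\in\chi$. With set feedback, it takes

$$
b_t=\mathrm{Proj}\big(a_t-\nabla f_t(a_t)/\bar L,\ \chi_t\big),\qquad \bar L=(L_f+\nu_f)/2 .
$$

With gradient feedback, let

$$
\hat f(x)=f_t(a_t)+\langle\nabla f_t(a_t),x-a_t\rangle+\tfrac{L_f}{2}\|x-a_t\|^2,
$$

and define $\hat g$ in the same way from $g_t$ and $L_g$. If $\min_\chi\hat g<0$, then $b_t$ minimizes $\hat f$ over $\{x\in\chi:\hat g(x)\le0\}$. Otherwise $b_t$ minimizes $\hat g$ over $\chi$. The value $f_t(a_t)$ is not needed for this.

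Lemma 5 shows that

$$
\|x_t^\star-b_t\|\le\rho\|x_t^\star-a_t\|,\qquad
\rho=\begin{cases}(\kappa-1)/(\kappa+1)&\text{with set feedback,}\\ \sqrt{1-1/\kappa}&\text{with gradient feedback.}\end{cases} \tag{2}
$$

Playing $a_{t+1}=b_t$ would already give $E\le(V+D)/(1-\rho)\le2\kappa(V+D)$, by the triangle inequality. Algorithm 1 instead plays a linear combination of past actions and past steps $z_t=b_t-a_t$. It learns the coefficients so that each new step is nearly uncorrelated with the past.

**Algorithm 1.** The inputs are an integer $N\ge1$, $\delta\in(0,1)$ and $\eta\in[0,1)$. Let $\Lambda=\eta^{-1/2}$ if $\eta>0$, and $\Lambda=1$ if $\eta=0$. Set $H=\sqrt{2N}D\Lambda$, $\theta_1=0\in\mathbb R^{2N}$, $\Sigma_0=H^2I$ and $s_0=D$. For $t=1,\dots,T$:

1. Form the $d\times2N$ matrix $\Phi_t=[a_{t-1},\dots,a_{t-N},z_{t-1},\dots,z_{t-N}]$.
2. Play $a_t=\mathrm{Proj}(\Phi_t\theta_t,\chi)$. Compute $b_t$ and $z_t=b_t-a_t$.
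3. Set $s_t^2=(1-\eta)s_{t-1}^2+\eta\|z_t\|^2$, $\ v_t=\Phi_t^\top z_t/s_t$, and $\Sigma_t=\Sigma_{t-1}+v_tv_t^\top$.
4. Let $\theta_{t+1}$ be the projection, in the norm defined by $\Sigma_t$, of $\theta_t+\frac{NH}{\delta}\Sigma_t^{-1}v_t$ onto $\{\theta:\|\theta\|\le N\}$.

Apart from step 2, a slot takes $O(Nd)$ operations and a computation in dimension $2N$.

**Theorem 1.** *Run Algorithm 1 with $\eta=0$, $N=\lceil\log T\rceil$ and $\delta=T^{-1/2}$. Consider any sequence of instances, one for each $T$, with the same constants and in arbitrary dimensions, such that $\mu_T\to\mu$ weakly. Then*

$$
\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\|e_t\|^2\le\Gamma_\rho(\mu).
$$

*Hence $\limsup R_d/T\le G_f\sqrt{\Gamma_\rho(\mu)}$ and $\limsup P_g/T\le G_g\sqrt{\Gamma_\rho(\mu)}$. With set feedback, if $\nabla f_t(x_t^\star)=0$ for all $t$, then also $\limsup R_d/T\le24\,\nu_f\Gamma_\rho(\mu)$.*

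**Theorem 2.** *Let $k\ge1$, $\varepsilon=1/(16\kappa k)$ and $\ell=\lceil\varepsilon^{-1}\log\varepsilon^{-1}\rceil$. Run Algorithm 1 with $N=k\ell$, $\eta=1/(4\kappa N)$ and $\delta=1/(20\kappa)$. With either feedback, and for an absolute constant $C$,*

$$
\max\Big\{\frac{R_d}{G_f},\frac{P_g}{G_g}\Big\}\le E\le\kappa^3(C\kappa k)^k(V_k+D)+C(\kappa k)^7D\log(1+T).
$$

**Theorem 3.** *Let $\rho=\frac{\kappa-1}{\kappa+1}$. Let $\mu$ be a symmetric finite measure, $\mathcal U$ a weak neighborhood of $\mu$, and $\epsilon>0$. Let $\chi$ be the ball of radius $R>\sqrt{\|\mu\|}$ about the origin, and put*

$$
\Delta^2=\min\{\Gamma_\rho(\mu),\ \|\mu\|/2\}.
$$

*There is a constant $C$, depending on these data but not on $d$ or $T$, with the following property. For $T\ge C$ and $d\ge C\log T$, there is a random instance, drawn before play, with $\nabla f_t(x_t^\star)=0$, $g_t(x_t^\star)=0$ and $G_g\le2$. On it, for every randomized algorithm, with probability at least $1-\epsilon$ we have $\mu_T\in\mathcal U$ and*

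$$
\|e_t\|\ge\Delta-\epsilon,\qquad g_t(a_t)\ge\sqrt{1-\rho^2}\,\Delta-\epsilon\qquad\text{for all }t.
$$

*This holds even if, after acting, the algorithm sees all of $g_t$, and the value and all derivatives of $f_t$ at $a_t$.*

**Remark 1.** Always playing the origin gives mean-square error $\|\mu\|$. Suppose $\Gamma_\rho(\mu)\le\|\mu\|/2$. With set feedback, Theorems 1 and 3 then have three consequences.

- The optimal mean-square error near $\mu$ is exactly $\Gamma_\rho(\mu)$.
- On instances with $\nabla f_t(x_t^\star)=0$, the optimal regret per slot lies between $\frac12\nu_f\Gamma_\rho(\mu)$ and $24\nu_f\Gamma_\rho(\mu)$. The lower bound follows from strong convexity.
- The optimal violation is determined up to a factor $O(\sqrt\kappa)$.

With gradient feedback, the bounds on error and violation match in the same sense after replacing $\kappa$ by $4\kappa$, since $\sqrt{1-1/\kappa}\le\frac{4\kappa-1}{4\kappa+1}$.

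**Remark 2.** The case $\rho=0$ corresponds to observing $x_t^\star$ itself. Scaling $\beta$ to zero in (1) then gives $\inf_\beta u^{-1}\int\beta\,d\mu$, which is the classical Szegő–Kolmogorov prediction error [15].

**Corollary 4.** *Assume set feedback, so that $\rho=\frac{\kappa-1}{\kappa+1}$.*

*(a) The rule $a_{t+1}=b_t$ has $E\le\frac{\kappa+1}{2}(V+D)$. For $c<\frac{\kappa+1}2$, no algorithm guarantees $E\le cV+o(T)$ uniformly in the dimension.*

*(b) Let $\mu$ be supported on a closed set occupying a fraction $\alpha\in(0,1)$ of the circle. If $\alpha\le\log(1/\rho)$, then $\Gamma_\rho(\mu)\le5\alpha^{-1}\rho^{2/\alpha-2}\|\mu\|$. If $\mu$ is uniform on that set, then $\Gamma_\rho(\mu)\ge\rho^{2/\alpha-2}\|\mu\|$.*

*(c) For $\kappa\ge3$, no algorithm guarantees $E\le(\kappa k/60)^kV_k+o(T)$ uniformly in the dimension. So the factor $(\kappa k)^k$ in Theorem 2 is necessary.*

Before giving the proofs, we relate their ingredients to earlier work. The point $b_t$ under gradient feedback is a moving-balls step [16], with a rule added for infeasible models. Steps 3 and 4 are the Online Newton Step [17], which [18] used to predict fully observed time series. The idea that orthogonality of gradients can replace the tuning of a method comes from conjugate gradients; see [19]. Treating a relative error by a frequency-domain bound is standard in quantized control [20], and Corollary 4(b) resembles the exponential accuracy of one-bit quantization [21]. The lower bound hides random directions as in [22], and a related optimality result for a fixed minimizer appears in [23]. To our knowledge, formula (1), its attainment without a model of the motion, and the matching instances are new.

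In the rest of this section, we prove Theorems 1 and 2.

**Lemma 5.** *Inequality (2) holds. Equivalently,*

$$
2\langle e_t,z_t\rangle-\|z_t\|^2\ge(1-\rho^2)\|e_t\|^2. \tag{3}
$$

*Proof.* The equivalence follows from $x_t^\star-b_t=e_t-z_t$. We drop the index $t$.

With set feedback, the map $x\mapsto x-\nabla f(x)/\bar L$ is $\frac{L_f-\nu_f}{L_f+\nu_f}$-Lipschitz. Its composition with the projection fixes $x^\star$, which gives (2).

With gradient feedback, we claim that there are $\lambda_f,\lambda_g\ge0$, not both zero, such that $b$ minimizes $\mathcal L=\lambda_f\hat f+\lambda_g\hat g$ over $\chi$ and $\mathcal L(b)\ge\lambda_ff(x^\star)$. If $\min_\chi\hat g\ge0$, take $(\lambda_f,\lambda_g)=(0,1)$. Otherwise the model problem is strictly feasible, and we take $\lambda_f=1$ and its Lagrange multiplier $\lambda_g$. In this case $g(b)\le\hat g(b)\le0$, so $\mathcal L(b)=\hat f(b)\ge f(b)\ge f(x^\star)$.

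Put $L=\lambda_fL_f+\lambda_gL_g$. Then

$$
\mathcal L(b)+\frac L2\|x^\star-b\|^2\le\mathcal L(x^\star)\le\lambda_ff(x^\star)+\Big(1-\frac1\kappa\Big)\frac L2\|x^\star-a\|^2 .
$$

The first inequality is the strong convexity of $\mathcal L$. The second uses the strong convexity of $f$ and $g$ at $a$, and $g(x^\star)\le0$. Together with the claim, they give (2). ∎

**Lemma 6.** *Let $Q$ be a real polynomial of degree at most $N$ with $Q(0)=1$, and let $\gamma>0$ satisfy $\sqrt{1+\gamma^2}\,\|Q\|_\infty\le N$. Define*

$$
w_t=\gamma z_t,\qquad c_t=a_t+w_t,\qquad \pi_t=\langle z_t,\ w_t-(Qc)_t\rangle/s_t .
$$

*Then $\sum_{t=1}^T(\pi_t-\delta|\pi_t|)\le K$, where $K=2N^2H\delta^{-1}\log(1+T)$.*

*Proof.* Take $\theta=-(Q_1,\dots,Q_N,\gamma Q_1,\dots,\gamma Q_N)$. Parseval's identity gives $\|\theta\|\le N$. By construction, $\Phi_t\theta-a_t=w_t-(Qc)_t$.

Let $\tilde\pi_t=\langle v_t,\theta-\theta_t\rangle$. Since $b_t\in\chi$ and $a_t$ is the projection of $\Phi_t\theta_t$ on $\chi$,

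$$
\tilde\pi_t-\pi_t=\langle b_t-a_t,\ a_t-\Phi_t\theta_t\rangle/s_t\ge0 .
$$

The function $x-\delta|x|$ is increasing, so it suffices to prove the bound for $\tilde\pi_t$.

We have $\|z_t\|\le\Lambda s_t$. Hence $\|v_t\|\le H$ and $|\tilde\pi_t|\le2NH$. With $q=NH/\delta$, step 4 gives

$$
\|\theta_{t+1}-\theta\|_{\Sigma_t}^2\le\|\theta_t-\theta\|_{\Sigma_{t-1}}^2+\tilde\pi_t^2-2q\tilde\pi_t+q^2v_t^\top\Sigma_t^{-1}v_t .
$$

Moreover, $\sum_tv_t^\top\Sigma_t^{-1}v_t\le\log(\det\Sigma_T/\det\Sigma_0)\le2N\log(1+T)$, and $\tilde\pi_t^2\le2q\delta|\tilde\pi_t|$. Summing over $t$ and dividing by $2q$ yields

$$
\sum_t(\tilde\pi_t-\delta|\tilde\pi_t|)\le\delta NH/2+qN\log(1+T)\le K. \qquad ∎
$$

*Proof of Theorem 1.* Fix $\beta$ with $u>\rho^2$. We show that the limit superior is at most $J=J(\beta,\mu)$.

Replacing $\beta$ by $\sqrt{\beta(\omega)\beta(-\omega)}$ preserves $u$. It does not increase $J$, because $\mu$ is symmetric and $e^x/(1-e^x)$ is convex for $x<0$. By uniform approximation, we may therefore assume that $\beta$ is an even trigonometric polynomial with values in $(0,1)$. The Fejér–Riesz theorem gives a real polynomial $B$ with no zeros in the closed unit disc, $B(0)>0$, and $|B(e^{i\omega})|^2=\beta(\omega)$. Since $\log|B|$ is harmonic, $B(0)^2=u$.

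Fix $\gamma>0$ and apply Lemma 6 with $Q=B/\sqrt u$, which is allowed for large $T$. Here $s_t=D$, the $\pi_t$ are uniformly bounded, and $K=o(T)$. Thus $\sum_t\langle w_t,w_t-(Qc)_t\rangle\le o(T)$. Using $2\langle w,y\rangle\le\|w\|^2+\|y\|^2$, we obtain

$$
u\sum_t\|w_t\|^2\le\sum_{t\in\mathbb Z}\|(Bc)_t\|^2+o(T).
$$

Put $n_t=x_t^\star-c_t=e_t-w_t$, and let hats denote Fourier transforms. At every frequency,

$$
\beta\,\|\hat x^\star-\hat n\|^2\le\frac{\beta}{1-\beta}\|\hat x^\star\|^2+\|\hat n\|^2 .
$$

Parseval's identity and weak convergence now give

$$
\frac1T\sum_t\big(u\|w_t\|^2-\|e_t-w_t\|^2\big)\le\int\frac{\beta}{1-\beta}\,d\mu+o(1).
$$

Take $\gamma=r/(1-u)$ with $r>0$, expand the squares, and multiply by $1-u$:

$$
\frac1T\sum_t\Big(2r\langle e_t,z_t\rangle-r^2\|z_t\|^2-(1-u)\|e_t\|^2\Big)\le(u-\rho^2)J+o(1). \tag{4}
$$

For $r=1$, inequality (3) shows that the left side is at least $(u-\rho^2)\frac1T\sum_t\|e_t\|^2$. This proves the main claim. The first bounds on $R_d$ and $P_g$ follow by Cauchy–Schwarz.

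For the last claim, note that (3) implies $\|z_t\|^2\le2\langle e_t,z_t\rangle$. Inequality (4) with $r=1/2$, together with the bound just proved, gives

$$
\frac1T\sum_t\langle e_t,z_t\rangle\le2(1-\rho^2)J+o(1).
$$

Let $\ell_t=f_t(a_t)-f_t(x_t^\star)$. Convexity and the optimality condition for the projection defining $b_t$ give

$$
\ell_t\le\|\nabla f_t(a_t)\|\,\|z_t\|+\bar L\langle z_t,e_t-z_t\rangle .
$$

Since $x_t^\star$ is a global minimizer, $\|\nabla f_t(a_t)\|^2\le2L_f\ell_t$. The first term on the right is therefore at most $\ell_t/2+L_f\|z_t\|^2$. As $L_f\le2\bar L$, we get $0\le\ell_t\le6\bar L\langle e_t,z_t\rangle$. Finally, $\bar L(1-\rho^2)\le2\nu_f$. ∎

For Theorem 2, we need a polynomial that cancels the recurrence while hardly amplifying errors.

**Lemma 7.** *Use the parameters of Theorem 2. Let $p$ be a real polynomial of degree at most $k$ with $p(0)=1$, and let $V_p=\sum_{t=k+1}^T\|(px^\star)_t\|$. There is a real polynomial $Q$ of degree at most $N$ with*

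$$
Q(0)=1,\qquad\|Q\|_\infty\le e^{1/(8\kappa)},\qquad\|Qx^\star\|_1\le(48\kappa k)^k\,(V_p+k2^{k+1}D).
$$

*Proof.* Write $p(\zeta)=\prod_{i=1}^k(1-\lambda_i\zeta)$ and $\Pi=\prod_i\max\{1,|\lambda_i|\}$. The absolute values of the coefficients of $p$ sum to at most $2^k\Pi$. There are at most $2k$ boundary terms, so $\|px^\star\|_1\le V_p+k2^{k+1}\Pi D$.

Let $\lambda_i'=\lambda_i$ if $|\lambda_i|\le1$, and $\lambda_i'=1/\bar\lambda_i$ otherwise. Put $\tilde p(\zeta)=\prod_i(1-\lambda_i'\zeta)$. For $|\lambda|>1$ and $a=1/\lambda$, on the unit circle,

$$
\frac{1-\bar a\zeta}{1-\lambda\zeta}=|a|^2-(1-|a|^2)\sum_{j\ge1}a^j\zeta^{-j}.
$$

The absolute values of these coefficients sum to at most $3/|\lambda|$. Hence

$$
\|\tilde px^\star\|_1\le3^k\,\Pi^{-1}\|px^\star\|_1\le3^k(V_p+k2^{k+1}D).
$$

Now define

$$
U(\zeta)=(1-\zeta)\sum_{j<\ell}(1-\varepsilon)^j\zeta^j=\frac{1-\zeta}{1-(1-\varepsilon)\zeta}\,\big(1-(1-\varepsilon)^\ell\zeta^\ell\big).
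$$

On the closed unit disc, $|U|\le\frac{2}{2-\varepsilon}(1+\varepsilon)\le e^{2\varepsilon}$. Take $Q(\zeta)=\prod_iU(\lambda_i'\zeta)$, which is real because the $\lambda_i'$ are closed under conjugation. Then $\|Q\|_\infty\le e^{2k\varepsilon}=e^{1/(8\kappa)}$. Also, $Q/\tilde p$ is a polynomial whose coefficients have absolute sum at most $\varepsilon^{-k}$. This gives the last bound. ∎

*Proof of Theorem 2.* For both kinds of feedback, (3) holds with $\rho^2=1-1/\kappa$, and we use this value. Fix $p$, and apply Lemma 6 with $\gamma=\kappa$ and the polynomial $Q$ of Lemma 7. This is allowed because $N\ge2\kappa$.

With $n_t=e_t-w_t$, completing the square in (3) gives

$$
\|n_t\|\le\rho\|w_t\|,\qquad\text{and hence}\qquad\|e_t\|\le2\|w_t\|. \tag{5}
$$

Let $\sigma_t=\kappa s_t$, so that $\sigma_t^2=(1-\eta)\sigma_{t-1}^2+\eta\|w_t\|^2$. Put

$$
W=\sum_{t=1}^T\frac{\|w_t\|^2}{\sigma_t},\qquad Y=\Lambda\|Qx^\star\|_1,\qquad Z=\sum_{t=1}^T\frac{\|w_t\|\,\|(Qn)_t\|}{\sigma_t}.
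$$

We have $\pi_t=\langle w_t,\ w_t-(Qx^\star)_t+(Qn)_t\rangle/\sigma_t$ and $\|w_t\|\le\Lambda\sigma_t$. So Lemma 6 implies

$$
(1-\delta)W\le(1+\delta)(Y+Z)+K. \tag{6}
$$

*Bounding $Z$.* Let $\vartheta=(1-\eta)^{1/4}$ and $M=\max_{|\zeta|=1/\vartheta}|Q(\zeta)|$. The maximum principle applied to $\zeta^NQ(1/\zeta)$ gives $M\le\vartheta^{-N}\|Q\|_\infty\le e^{1/(4\kappa)}$.

The term $(Qn)_t$ involves no $n_s$ with $s>t$. Applying Parseval's identity to the sequence $\vartheta^{-t}n_t$, truncated at any time $t'$, therefore gives

$$
\sum_{t\le t'}\vartheta^{-2t}\|(Qn)_t\|^2\le M^2\sum_{t\le t'}\vartheta^{-2t}\|n_t\|^2 .
$$

The sequence $\vartheta^{2t}/\sigma_t$ is nonincreasing, since $\sigma_t\ge\vartheta^2\sigma_{t-1}$. A nonnegative combination of these inequalities, followed by (5), yields

$$
\sum_{t=1}^T\frac{\|(Qn)_t\|^2}{\sigma_t}\le M^2\sum_{t=1}^T\frac{\|n_t\|^2}{\sigma_t}\le M^2\rho^2W .
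$$

By Cauchy–Schwarz, $Z\le M\rho W\le e^{-1/(4\kappa)}W\le(1-\frac1{5\kappa})W$. Substituting in (6) gives $W\le10\kappa(2Y+K)$.

*From $W$ to $E$.* Dividing the recursion for $\sigma_t^2$ by $\sigma_t$ gives

$$
\sigma_t\le\sqrt{1-\eta}\,\sigma_{t-1}+\eta\|w_t\|^2/\sigma_t .
$$

Summing, $\sum_t\sigma_t\le2W+2\kappa D/\eta$. Since $2\|w_t\|\le\sigma_t+\|w_t\|^2/\sigma_t$, inequality (5) gives

$$
E\le3W+2\kappa D/\eta\le60\kappa Y+30\kappa K+8\kappa^2ND .
$$

Here $N=O(\kappa k^2\log(16\kappa k))$, $\ \kappa\Lambda=O(\kappa^3k^2)$, and $\kappa K=O(\kappa^{5/2}N^3D\log(1+T))$. Insert the bound of Lemma 7 and take the infimum over $p$. ∎

## IV. Lower Bound

Throughout this section, $\rho=\frac{\kappa-1}{\kappa+1}$ and $\chi$ is the ball of radius $R$. The optimizer will be a moving average of random directions, one of which is revealed in each slot. For a real square-summable sequence $(h_j)_{j\in\mathbb Z}$, let

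$$
F=\sum_{j<0}h_j^2,\qquad P=h_0^2+F .
$$

These are the squared lengths of the hidden part of $x_t^\star$ after and before the feedback of slot $t$. Call $h$ *admissible* if $h_0>0$ and $F<\rho^2P$.

**Lemma 8.** *Let $h$ be admissible and supported on $|j|\le m$, with $\sum_jh_j^2<R^2$. For every $\tau>0$, there is $C$ such that, whenever $d\ge C\log T$, there is a random instance with $\nabla f_t(x_t^\star)=0$, $g_t(x_t^\star)=0$ and $G_g\le2$ on which the following holds. For every algorithm with the feedback of Theorem 3, with probability at least $1-\tau$, for all $s$ and $t$,*

$$
\|e_t\|\ge\sqrt P-\tau,\qquad g_t(a_t)\ge h_0-\tau,\qquad\Big|\langle x_s^\star,x_t^\star\rangle-\sum_jh_jh_{j+t-s}\Big|\le\tau .
$$

*Proof.* Draw $\xi_{1-m},\dots,\xi_{T+m}$ in order. Each is a uniformly random unit vector orthogonal to the preceding $2m$ vectors, or to all preceding vectors if there are fewer. Set

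$$
x_t^\star=\sum_jh_j\xi_{t-j},\qquad r_t=\sum_{j<0}h_j\xi_{t-j},\qquad y_t=h_0\xi_t+r_t,\qquad o_t=x_t^\star-r_t .
$$

Then $\|r_t\|^2=F$ and $\|y_t\|^2=P$, and $o_t$ involves only the $\xi_i$ with $i\le t$. Let $\Pi_t$ be the orthogonal projection on $\mathrm{span}(\xi_t,r_t)$. Note that $\Pi_tx_t^\star=y_t$.

*The losses.* A scaled reflection gives a symmetric map $A_t$ on this span with $A_ty_t=-r_t$ and $\|A_t\|=\sqrt{F/P}<\rho$. Fix a smooth $\phi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. For $\ell\ge1$, define

$$
\psi_t(y)=\tfrac12\,\phi\Big(\frac1\ell\log\frac{2\|y\|}{\sqrt P}\Big)\langle y,A_ty\rangle,\qquad
f_t(x)=\tfrac12\|x-o_t\|^2+\psi_t(\Pi_tx).
$$

The cutoff factor has gradient $O(1/(\ell\|y\|))$ and Hessian $O(1/(\ell\|y\|^2))$. Hence $\|\nabla^2\psi_t\|\le\|A_t\|(1+O(1/\ell))$. Fix $\ell$ so large that this is at most $\rho$.

The Hessian of $f_t$ then lies between $(1-\rho)I$ and $(1+\rho)I$, and $(1+\rho)/(1-\rho)=\kappa$. Moreover, $\nabla f_t(x_t^\star)=r_t+A_ty_t=0$. With $\tau_0=e^{-\ell}\sqrt P/2$, we also have

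$$
f_t(x)=\tfrac12\|x-o_t\|^2\qquad\text{whenever }\|\Pi_tx\|\le\tau_0. \tag{7}
$$

*The constraints.* Let $\nu_g=L_g=\min\{1/R,\tau/R^2\}$ and

$$
g_t(x)=h_0-\langle\xi_t,x\rangle+\frac{\nu_g}2\Big(\|x\|^2-\sum_jh_j^2\Big).
$$

This function is determined by $\xi_t$, is $2$-Lipschitz on $\chi$, and vanishes at $x_t^\star$. So $x_t^\star$ is the constrained optimizer.

*The information.* Run the algorithm with each $f_t$ replaced by $\frac12\|x-o_t\|^2$, and call its actions $\tilde a_t$. Then $\tilde a_t$ depends only on the algorithm's random seed and on the $\xi_i$ with $i<t$.

Given the seed and all earlier directions, $\xi_i$ is uniform on the unit sphere of a subspace of dimension at least $d-2m$. For any vector $y$ determined by this conditioning, the spherical cap bound gives

$$
\Pr\big(|\langle\xi_i,y\rangle|>\epsilon_0\|y\|\big)\le2e^{-(d-2m)\epsilon_0^2/2}.
$$

Choose $\epsilon_0>0$ with $\sqrt{m+1}\,R\epsilon_0\le\min\{\tau,\tau_0\}/2$ and $\epsilon_0(\sum_j|h_j|)^2\le\tau$. Apply the bound to $y=\tilde a_t$ for $t\le i$, and to $y=\xi_{i'}$ for $i'<i$. There are at most $2(T+2m)^2$ pairs. For large $C$, all these inner products are small with probability at least $1-\tau$.

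On this event, the claim about $\langle x_s^\star,x_t^\star\rangle$ holds, and $\|\Pi_t\tilde a_t\|\le\min\{\tau,\tau_0\}/2$ for all $t$. By (7) and induction on $t$, the true run receives the same feedback as the modified run, so $a_t=\tilde a_t$. Finally,

$$
\|e_t\|\ge\|y_t\|-\|\Pi_ta_t\|\ge\sqrt P-\tau,\qquad g_t(a_t)\ge h_0-\tau/2-\nu_gR^2/2\ge h_0-\tau . \qquad ∎
$$

It remains to find an admissible $h$ that has the prescribed spectrum and a large value of $P$.

*Proof of Theorem 3.* We may take $\mathcal U$ open and containing only measures of mass below $R^2$.

Convolve $\mu$ with a Fejér kernel of high order and add a small constant. This gives a positive even trigonometric polynomial $S$, which we identify with the measure $S\,d\omega/2\pi$. It satisfies $S\in\mathcal U$ and $\int S\ge\|\mu\|$. Rotating $\beta$ does not change $u$, and $J$ is linear and increasing in the measure. Therefore

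$$
J(\beta,S)\ge\Gamma_\rho(\mu)\qquad\text{for every }\beta\text{ with }u>\rho^2. \tag{8}
$$

For $\lambda>0$, define the smooth even function $\beta$, with values in $(0,1)$, by

$$
\lambda(1-\beta)^2/\beta=S .
$$

Let $u=\exp\int\log\beta$ and $\bar\beta=\int\beta$. If $l_j$ are the Fourier coefficients of $\log\beta$, put $B(\zeta)=\exp(l_0/2+\sum_{j\ge1}l_j\zeta^j)$. Both $B$ and $1/B$ are power series with real, absolutely summable coefficients. Also, $|B(e^{i\omega})|^2=\beta(\omega)$ and $B(0)=\sqrt u$. Define $h$ by

$$
\hat h(\omega)=\sum_jh_je^{ij\omega}=\sqrt\lambda\,\Big(\frac1{B(e^{i\omega})}-B(e^{-i\omega})\Big).
$$

Then $|\hat h|^2=\lambda(1-\beta)^2/\beta=S$. Only the second term contributes to negative $j$, so

$$
h_0=\sqrt\lambda\,\frac{1-u}{\sqrt u}>0,\qquad F=\lambda(\bar\beta-u),\qquad P=\lambda\Big(\bar\beta+\frac1u-2\Big).
$$

These expressions give the identity

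$$
uP-F=\lambda(1-u)(1-\bar\beta)=(1-u)\int\frac{\beta S}{1-\beta}. \tag{9}
$$

The quantities $F$ and $P$ are continuous in $\lambda$. As $\lambda\to0$, we have $u\to0$ and $F/P\le u/(1-u)^2\to0$. So $h$ is admissible for small $\lambda$. There are two cases.

*Case a) $F=\rho^2P$ for some $\lambda$.* Take the smallest such $\lambda$. Identity (9) then shows that $u>\rho^2$ and $P=J(\beta,S)$. By (8), $P\ge\Gamma_\rho(\mu)$. Every smaller $\lambda$ gives an admissible $h$, and we can choose one with $P$ arbitrarily close to this value.

*Case b) $h$ is admissible for every $\lambda$.* As $\lambda\to\infty$, we have $-\log\beta=\sqrt{S/\lambda}+O(\lambda^{-3/2})$ uniformly. Expanding $\bar\beta$ and $1/u$ to second order gives

$$
P\to\frac12\int S+\frac12\Big(\int\sqrt S\Big)^2\ge\frac{\|\mu\|}2 .
$$

In both cases, there is an admissible $h$ with $|\hat h|^2=S$ and $\sqrt P>\Delta-\epsilon/2$. Truncating it to $|j|\le m$ for large $m$ preserves admissibility and this inequality, and keeps $|\hat h|^2$ in $\mathcal U$. Admissibility also gives $h_0\ge\sqrt{(1-\rho^2)P}$.

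Apply Lemma 8 with $\tau\le\epsilon/2$. Its first two conclusions are the required lower bounds. By the third, any fixed finite set of Fourier coefficients of $\mu_T$ is within $\tau+O(1/T)$ of those of $|\hat h|^2$. Hence $\mu_T\in\mathcal U$ for small $\tau$ and large $T$. ∎

## V. Conclusions

For smooth and strongly convex problems with one gradient per slot, the achievable tracking error is governed by the power spectrum of the optimizers through (1). It is attained without a model of their motion, and the path-length bound is the special case in which only the speed of the motion is used. Two gaps remain: the factor of four in $\kappa$ under gradient feedback, and the factor $O(\sqrt\kappa)$ between the upper and lower bounds on violation. Our results also do not determine the optimal error when the dimension is small compared with $\kappa$.

## VI. Proof of Corollary 4

(a) For the upper bound, sum $\|e_{t+1}\|\le\rho\|e_t\|+\|x_{t+1}^\star-x_t^\star\|$ and use $1/(1-\rho)=(\kappa+1)/2$.

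For the lower bound, take $h_j=\rho^{|j|}$ for $-m\le j\le0$, and $h_j=1-j/m$ for $0\le j\le m$. Then $F=\rho^2(P-\rho^{2m})$, so $h$ is admissible. As $m\to\infty$,

$$
\sum_j(h_{j+1}-h_j)^2=\rho^{2m}+(1-\rho)^2(P-\rho^{2m})+\frac1m=(1+o(1))(1-\rho)^2P .
$$

Fix a large $m$, rescale $h$ to fit in $\chi$, and apply Lemma 8 with a small $\tau$. Every step $\|x_t^\star-x_{t-1}^\star\|$ is then at most an arbitrarily small factor above $(1-\rho)\sqrt P$, while $\|e_t\|\ge\sqrt P-\tau$. Hence $E-cV=\Omega(T)$.

(b) For the upper bound, let $\beta$ equal $\beta_0=e\rho^{2/\alpha}\le1/e$ on the closed set. Off the set, keep $\beta$ continuous and at least $\beta_0$, and let it tend pointwise to $1$. Then $u\to e^\alpha\rho^2$, so

$$
\Gamma_\rho(\mu)\le\frac{1-\rho^2}{\alpha\rho^2}\cdot\frac{\beta_0}{1-\beta_0}\,\|\mu\|\le5\alpha^{-1}\rho^{2/\alpha-2}\|\mu\| .
$$

For the lower bound, note that $\log\beta<0$, so the average of $\log\beta$ over the set is at least $\alpha^{-1}\log u$. Jensen's inequality, followed by two uses of Bernoulli's inequality, gives

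$$
\frac{J(\beta,\mu)}{\|\mu\|}\ge\frac{1-u}{1-u^{1/\alpha}}\cdot\frac{u^{1/\alpha}}{u-\rho^2}\ge\alpha\cdot\frac{\rho^{2/\alpha}}{\alpha\rho^2}=\rho^{2/\alpha-2}.
$$

(c) Let $\alpha=k^{-1}\log(1/\rho)$, so that $\alpha<1$ and $\alpha\le3/(\kappa k)$. Let $\mu$ be the uniform probability measure on $[-\pi\alpha,\pi\alpha]$. By (b), $\Delta\ge e^{-k}$.

Apply Theorem 3 with the neighborhood

$$
\mathcal U=\Big\{\mu':\int|1-e^{i\omega}|^{2k}\,d\mu'<(\pi\alpha)^{2k}\Big\}.
$$

With $\epsilon=e^{-k}/2$, it gives $E\ge e^{-k}T/2$. The recurrence $(1-\zeta)^k$ and Cauchy–Schwarz give $V_k\le(\pi\alpha)^kT$. Therefore $(\kappa k/60)^kV_k\le(\pi/20)^kT$. Since $(\pi/20)^k<e^{-k}/2$, we conclude that $E-(\kappa k/60)^kV_k=\Omega(T)$. ∎
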